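# A Sharp Bound on the Number of Local Minimizers of the Quadratic Programming Relaxation for Large-Scale MIMO Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Li, Chen, and Liu reformulated multiple-input multiple-output (MIMO) detection with $M$-PSK inputs as a nonconvex quadratic program over a product of $n$ simplices. Under strong conditions on the channel and the noise, this program has a single strict local minimizer. In this paper, we determine how many it can have in general. For every fixed $M\geqslant3$, the maximum over all channels and received vectors is $(\kappa_M+o(1))M^n/n$, where $\pi\kappa_M$ is the area of an explicit regular polygon. The known theorem for binary inputs gives only $O(M^n/\sqrt n)$. Our bound is asymptotically attained by noiseless nonsingular channels, on which the enhanced semidefinite relaxation is tight. We also show that any instance within a constant factor of the maximum has an approximate rank-one structure.

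## 1. Introduction

A MIMO channel with $n$ inputs and $m$ outputs is described by
$$r=Hx^*+v,\tag{1.1}$$
where $H\in\mathbb C^{m\times n}$ is the channel matrix and $v$ is the noise. Under $M$-ary phase-shift keying ($M$-PSK), the entries of $x^*$ lie in $\mathcal X=\{1,\zeta,\ldots,\zeta^{M-1}\}$, where $\zeta=\exp(2\pi\mathrm i/M)$. Maximum-likelihood detection is the problem
$$\min_{x\in\mathcal X^n}\ F(x)\triangleq\|Hx-r\|_2^2.\tag{P}$$

Let $Q=H^\dagger H$, $c=-H^\dagger r$, and $\mathring Q=Q-\mathrm{Diag}(\mathrm{diag}(Q))$. For $t\in\mathbb R^{nM}$ with blocks $\bar t_j\in\mathbb R^M$, put $x_j(t)=\sum_k(\bar t_j)_k\zeta^{k-1}$. Zhao, Li, Chen, and Liu [15] proposed the relaxation
$$
\begin{aligned}
\min_t\quad&f(t)\triangleq x(t)^\dagger\mathring Qx(t)+2\,\mathrm{Re}(c^\dagger x(t))\\
\text{s.t.}\quad&\boldsymbol e^\top\bar t_j=1,\ j=1,\ldots,n,\qquad t\geqslant0.
\end{aligned}\tag{RSQP}
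$$
They proved that it is equivalent to (P), and they solved it by a local method. Their recovery guarantee assumes
$$\lambda_{\min}(Q)\sin(\pi/M)>\|H^\dagger v\|_\infty,\tag{1.2}$$
which makes the enhanced semidefinite relaxation (SDR) of [7] tight, together with
$$\sqrt2\,\lambda_{\min}\big(Q-\tfrac12\mathrm{Diag}(\mathrm{diag}(Q))\big)\sin(\pi/M)>\|H^\dagger v\|_\infty.\tag{1.3}$$
Under these conditions, only the vertex corresponding to $x^*$ is stationary. Without them, any strict local minimizer can trap a descent method. This leads to the following question.

*What is the largest number $\mathcal N(n,M)$ of strict local minimizers of (RSQP), over all $m$, $H$, and $r$?*

Earlier work on local minima concerns mainly binary inputs. For random channels, Hatchett and Inoue [3] counted them by methods of statistical mechanics. Papailiopoulos [9] recently proved that suitably initialized local search reaches the maximum-likelihood recovery threshold. For worst-case channels, Xu, Dimakis, and Hassibi [14] constructed $2^{n/2}-1$ spurious local minima; see also [4].

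The closest result to ours is due to Spink [11]. Confirming a conjecture of Holzman, he proved that a quadratic function on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima, and that this is best possible. The same bound for Hopfield networks appears in Shrivastava and Dasgupta [10]. This settles the case $M=2$. Restricting each coordinate to a random pair of symbols then gives
$$\mathcal N(n,M)\leqslant M^n2^{-n}\binom n{\lfloor n/2\rfloor}=O(M^n/\sqrt n).\tag{1.4}$$
We know of no earlier bound of smaller order for any $M\geqslant3$.

No such bound can follow just from the fact that the interactions are pairwise. Writing $x_j=\zeta^{k_j}$ with $0\leqslant k_j<M$, the pairwise function $\big(\sum_jk_j-\lfloor n(M-1)/2\rfloor\big)^2$ has order $M^n/\sqrt n$ strict local minima.

**Contributions.** The paper has three results. First, for fixed $M\geqslant3$, we prove that
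$$\mathcal N(n,M)=(\kappa_M+o(1))\frac{M^n}{n},\qquad \kappa_M=\frac{M'}{\pi}\tan\Big(\frac\pi{M'}\Big)\sin^2\Big(\frac\pi M\Big),\tag{1.5}$$
where $M'=M$ for even $M$ and $M'=2M$ for odd $M$. This improves (1.4) by a factor of order $\sqrt n$ and identifies the constant. Second, we show that the same asymptotic count occurs under condition (1.2). Third, we show that every instance with order $M^n/n$ strict local minimizers has nearly proportional rows in $\mathring Q$.

Spink's proof uses a chain decomposition in the style of Kleitman [6]. Ours uses random restrictions, together with the Fourier method of Esseen and Halász for small ball probabilities [2, 13].

In section 2, we characterize the local minimizers, state the main theorem, and construct extremal channels. Section 3 proves the upper bound up to a constant factor and derives the rank-one structure. Section 4 determines the constant, and section 5 concludes. Two Fourier estimates are proved in Appendix A.

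We use the following notation. Throughout, $M\geqslant3$ is fixed, and $C$ denotes constants depending only on $M$. We write $[n]=\{1,\ldots,n\}$ and $\langle z,z'\rangle=\mathrm{Re}(\bar zz')$, and $\boldsymbol e$ is the all-ones vector. The area of a planar region $\Omega$ is $|\Omega|$. In probabilities, $x$ has independent uniform entries in $\mathcal X$. The sum of the entries of a vector $x$ is $\Sigma(x)$, and $\Sigma_k$ is a sum of $k$ independent uniform symbols.

## 2. Local Minimizers for MIMO Detection

In this section, we turn the question into a discrete counting problem and prove the lower bound.

### 2.1. Stable Points

The following terminology comes from complex-valued associative memories [5].

**Definition 2.1.** A *system* of size $n$ consists of affine forms, called *rows*,
$$L_j(x)=b_j+\sum_{l=1}^na_{jl}x_l,\qquad j\in[n],$$
with complex coefficients and $a_{jj}=0$. A point $x\in\mathcal X^n$ is *stable* if
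$$\langle x_j-u,L_j(x)\rangle>0\quad\text{for all }j\in[n]\text{ and }u\in\mathcal X\setminus\{x_j\}.\tag{2.1}$$
The set of stable points is denoted by $\mathcal A$. The system is *regular* if $a_{jl}a_{lj}$ is real and positive for all $j\ne l$.

Condition (2.1) says that each $L_j(x)$ is nonzero and makes an angle less than $\pi/M$ with $x_j$.

**Proposition 2.2.** *The strict local minimizers of (RSQP) are exactly the vertices $t$ for which $x(t)$ is stable for the system $L(x)=-(\mathring Qx+c)$. They correspond to the points of $\mathcal X^n$ at which every change of one symbol strictly increases $F$.*

*Proof.* With the other blocks fixed, $f$ equals $-2\langle x_j(t),L_j(x(t))\rangle$ plus a constant, which is affine in $\bar t_j$. A strict local minimizer of an affine function on a simplex is its unique minimizing vertex. This gives (2.1).

Conversely, at a stable vertex $t$ there is $\delta>0$ with $\nabla f(t)^\top(t'-t)\geqslant\delta\|t'-t\|_2$ for all feasible $t'$. Near $t$, this dominates the quadratic remainder. Finally, $F-f$ is constant on the vertices. ∎

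**Remark 2.3.** If $H$ has no zero column, then for almost every $r$ no two adjacent vertices have equal objective values. In that case every local minimizer is strict. Indeed, on the smallest face containing it, the gradient of $f$ vanishes and the Hessian is positive semidefinite with zero diagonal blocks. Hence $f$ is constant on that face. The face is therefore a vertex, and the absence of ties makes it stable.

We will use three elementary facts.

- Stable points remain stable under small perturbations of the system. A Hermitian perturbation makes all off-diagonal entries of $\mathring Q$ nonzero, so upper bounds need only be proved for regular systems.
- Multiplying rows by positive numbers preserves both $\mathcal A$ and regularity.
- Fixing the coordinates outside $B\subset[n]$ and keeping the rows in $B$ turns a regular system into a regular system of size $|B|$. Stable points restrict to stable points.

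### 2.2. The Main Result

Let $\mathcal D=\{u-u':u,u'\in\mathcal X,\ u\neq u'\}$, and define
$$
\begin{aligned}
V&=\{z\in\mathbb C:\langle u-u',z+u\rangle>0\text{ for all distinct }u,u'\in\mathcal X\}\\
&=\{z\in\mathbb C:|\langle d,z\rangle|<|d|^2/2\text{ for all }d\in\mathcal D\}.
\end{aligned}\tag{2.2}
$$
For fixed $u$, the inequalities with $u'=u\zeta^{\pm1}$ imply the others. Thus only the $M'$ equally spaced vectors $d=\pm u(1-\zeta)$ matter. It follows that $V=-V$ is an open regular $M'$-gon of inradius $\sin(\pi/M)$, and $|V|=\pi\kappa_M$.

**Theorem 2.4.** *For every $M\geqslant3$,*
$$\lim_{n\to\infty}\frac{n\,\mathcal N(n,M)}{M^n}=\frac{|V|}{\pi}=\kappa_M.$$

*Table 1. The constant for several constellations.*

| $M$ | 3 | 4 | 6 | 8 | 16 |
|---|---|---|---|---|---|
| $\kappa_M$ | $3\sqrt3/(2\pi)$ | $2/\pi$ | $\sqrt3/(2\pi)$ | $(6\sqrt2-8)/\pi$ | $\approx0.0386$ |

The proof uses the local limit theorem for $\Sigma_k$. Put
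$$\phi(\xi)=\mathbb E\exp(\mathrm i\langle\xi,x_1\rangle),\qquad g_k(z)=\frac1{\pi k}\exp(-|z|^2/k).$$
Since $M\geqslant3$, a uniform symbol has mean zero and covariance $I/2$ in the plane. The function $g_k$ is even and satisfies
$$|\nabla g_k|\leqslant Ck^{-3/2},\qquad|g_{k+1}-g_k|\leqslant Ck^{-2}.\tag{2.3}$$
Let $\Lambda$ be the additive group generated by $\mathcal D$. There are two cases.

*Lattice case: $M\in\{3,4,6\}$.* Here $\Lambda$ is a square or hexagonal lattice with open Voronoi cell $V$. By inspection,
$$\Lambda\cap2\overline V\subset\mathcal D\cup\{0\},\tag{2.4}$$
where $\overline V$ is the closure of $V$. The lattice local limit theorem [1, section 22] gives, uniformly in $z\in k+\Lambda$,
$$\mathbb P(\Sigma_k=z)=|V|g_k(z)+o(1/k).\tag{2.5}$$

*Nonlattice case: all other $M$.* Here $|\phi(\xi)|<1$ for $\xi\ne0$. Otherwise $\langle\xi,\Lambda\rangle$ and $\langle\zeta\xi,\Lambda\rangle$ would both lie in $2\pi\mathbb Z$. Then $\Lambda$ would be a planar lattice with a rotation of order $M$, which is impossible. Stone's theorem [12] gives, for each fixed bounded convex set $\Omega$ and uniformly in $z\in\mathbb C$,
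$$\mathbb P(\Sigma_k\in z+\Omega)=|\Omega|g_k(z)+o(1/k).\tag{2.6}$$
The statement for squares extends to convex sets by inner and outer approximation, using (2.3).

### 2.3. Extremal Channels

The lower bound comes from the complex version of the example in [11].

**Proposition 2.5.** *Problem (RSQP) has at least $(\kappa_M+o(1))M^n/n$ strict local minimizers for suitable square channels of each of the following kinds:*

(i) *$H$ is nonsingular and $v=0$, so that (1.2) holds;*

(ii) *$H^\dagger H$ is arbitrarily close to the identity.*

*Proof.* Let $x^*$ cycle through the symbols, so that $z_0=\Sigma(x^*)$ satisfies $|z_0|\leqslant M$. Consider the system
$$L_j(x)=z_0-\Sigma(x)+x_j.\tag{2.7}$$
By (2.2), every $x$ with $z_0-\Sigma(x)\in V$ is stable. By (2.5) or (2.6), these points have probability $(\kappa_M+o(1))/n$.

For (i), take $H=(\boldsymbol e\boldsymbol e^\top+\delta I)^{1/2}$ and $r=Hx^*$. The rows are those of (2.7) plus $\delta x_j^*$, so the same points are stable for small $\delta>0$.

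For (ii), take $H^\dagger H=I+\delta(\boldsymbol e\boldsymbol e^\top-I)$ with small $\delta>0$, and choose $r$ with $H^\dagger r=\delta z_0\boldsymbol e$. The rows are those of (2.7) multiplied by $\delta$. ∎

In case (i) the global minimizer is unique, so all but one of these local minimizers are spurious.

## 3. Upper Bound for Problem (RSQP)

In this section, we prove that $\mathbb P(\mathcal A)=O(1/n)$ and describe the systems for which this order is attained.

### 3.1. The Order of Magnitude

We need a small ball estimate of Halász type [2]. Its proof is given in Appendix A.

**Lemma 3.1.** *Let $d\in\{1,2\}$ and $Y=w_0+\sum_lx_lw_l$ with $w_l\in\mathbb C^d$. Suppose there are $N\geqslant1$ disjoint sets of $d$ indices, for each of which the matrix with columns $w_l$ has smallest singular value at least $\tau>0$. Then, for $T\geqslant1$,*
$$\mathbb P(\|Y\|_2\leqslant T\tau)\leqslant CT^{2d}N^{-d}.$$

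The next lemma shows that, apart from a small set of stable points, most rows take values comparable to a single coefficient. This is where the restriction $M\geqslant 3$ first matters: a planar sum is that small with probability only $O(1/n)$.

**Lemma 3.2.** *For every $\eta\in(0,1/2]$ there are $s>0$, $T\geqslant1$, and $n_0$ with the following property. The rows of any regular system of size $n\geqslant n_0$ can be multiplied by positive numbers so that*

(i) *each row has at least $sn$ coefficients with $|a_{jl}|\geqslant1$ and at most $\eta n$ with $|a_{jl}|>1$;*

(ii) $\displaystyle\frac1n\sum_{j=1}^n\mathbb P\big(x\in\mathcal A,\ |L_j(x)|>T\big)\leqslant\frac\eta n+\eta\,\mathbb P(\mathcal A)$.

*Proof.* For $k\geqslant2$, let $\tau_j(k)$ be the $\lceil n/k^3\rceil$-th largest of the numbers $|a_{jl}|$, $l\ne j$. It is positive and nondecreasing in $k$. Call row $j$ *$k$-large at $x$* if $|L_j(x)|>4k\tau_j(k)$. Let $\mathcal G_k$ be the set of stable points at which at least $\eta n$ rows are $k$-large.

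Suppose $32/\eta\leqslant k\leqslant n$. Choose a uniform $k$-subset $B\subset[n]$ and an independent uniform index $i\in[n]$. For fixed $x\in\mathcal G_k$, consider the following events:

- (a) $B$ contains at least $\eta k/2$ rows that are $k$-large at $x$;
- (b) $|a_{jl}|\leqslant\tau_j(k)$ for all $j\in B\cup\{i\}$ and $l\in B$;
- (c) row $i$ is not $2k$-large at $x$.

A hypergeometric variable has variance at most its mean, so (a) fails with probability at most $4/(\eta k)\leqslant1/8$. Row $j$ has fewer than $n/k^3$ coefficients of modulus exceeding $\tau_j(k)$, so (b) fails with probability at most $2/k\leqslant1/8$. If $x\notin\mathcal G_{2k}$, then (c) has probability at least $1/2$. In that case all three events hold with probability at least $1/4$.

Call the set of points agreeing with $x$ outside $B$ the *fiber* of $x$. Under (b), every $y$ in the fiber satisfies
$$|L_j(y)-L_j(x)|\leqslant2k\tau_j(k),\qquad j\in B\cup\{i\}.$$
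If $j\in B$ is $k$-large at $x$, the angle between $L_j(y)$ and $L_j(x)$ is therefore less than $\pi/6$. If also $y$ is stable, the angle between $y_j$ and $L_j(x)$ is less than $\pi/M+\pi/6\leqslant\pi/2$. Since the symbols sum to zero, this excludes at least one value of $y_j$.

Under (a) and (b), the proportion of stable points in the fiber is thus at most $\theta^k$, where $\theta=(1-1/M)^{\eta/2}$. Under (b) and (c), we have $|L_i(y)|\leqslant10k\tau_i(2k)$ on the entire fiber. For fixed $B$ and $i$, the fibers with this last property have total probability at most $Ck^5/n$, by Lemma 3.1 with $d=1$.

Averaging over $B$ and $i$, we obtain
$$\tfrac14\,\mathbb P(\mathcal G_k\setminus\mathcal G_{2k})\leqslant\frac{Ck^5\theta^k}{n},\qquad\tfrac34\,\mathbb P(\mathcal G_k)\leqslant\theta^k.$$
Apply the first bound to $k,2k,4k,\ldots$ until reaching a value in $(n/2,n]$, and apply the second bound to that value. This gives
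$$\mathbb P(\mathcal G_k)\leqslant\frac Cn\sum_{p\geqslant k}p^5\theta^p.$$

Fix $k\geqslant32/\eta$ so large that the right-hand side is at most $\eta/n$. Rescale the rows so that $\tau_j(k)=1$, and set $s=k^{-3}$, $T=4k$, and $n_0=k$. Then (i) holds by construction. Splitting $\mathcal A$ into $\mathcal G_k$ and $\mathcal A\setminus\mathcal G_k$ gives (ii). ∎

**Theorem 3.3.** *Every regular system of size $n$ satisfies $\mathbb P(\mathcal A)\leqslant C/n$. In particular, $\mathcal N(n,M)\leqslant CM^n/n$.*

*Proof.* Apply Lemma 3.2 with $\eta=1/2$. For $n\geqslant n_0$, Lemma 3.1 gives $\mathbb P(|L_j|\leqslant T)\leqslant CT^2/(sn)$ for every $j$. Hence
$$\mathbb P(\mathcal A)\leqslant\frac{CT^2}{sn}+\frac1{2n}+\frac12\mathbb P(\mathcal A).$$
Smaller $n$ are covered by increasing $C$. ∎

### 3.2. Structure of Instances with Many Local Minimizers

**Theorem 3.4.** *Let $\varepsilon\in(0,1/4)$ and $\rho>0$. There are $s>0$, $T\geqslant1$, and $K$ such that the following holds for all large $n$. If a regular system satisfies $\mathbb P(\mathcal A)\geqslant\rho/n$, then there are an affine form $S(x)=h_0+\sum_lh_lx_l$, a set $J\subset[n]$ with $|J|\geqslant(1-2\varepsilon)n$, and nonzero complex numbers $\lambda_j$, $j\in J$, such that*

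(i) *$|h_l|\geqslant1$ for at least $sn$ indices $l\in[n]$, and $|h_j|\leqslant1$ for all $j\in J$;*

(ii) $\mathbb P(x\in\mathcal A,\ |S(x)|>T)\leqslant\varepsilon\,\mathbb P(\mathcal A)$;

(iii) *for each $j\in J$, we have $|\lambda_ja_{jl}-h_l|\leqslant4n^{-1/8}$ for all but $Kn^{3/4}$ indices $l$.*

*Proof.* Apply Lemma 3.2 with $\eta=\varepsilon^2/(1+1/\rho)$. The rescaling of the rows can be absorbed into the $\lambda_j$. Call row $j$ *good* if
$$\mathbb P(x\in\mathcal A,\ |L_j(x)|>T)\leqslant\varepsilon\,\mathbb P(\mathcal A).$$
By Markov's inequality, at least $(1-\varepsilon)n$ rows are good.

Fix two good rows $i\ne j$. Both have modulus at most $T$ with probability at least $(1-2\varepsilon)\mathbb P(\mathcal A)\geqslant\rho/(2n)$. Put $w_l=(a_{il},a_{jl})^\top$ and $\tau=n^{-1/8}$. Take a maximal family of disjoint pairs $\{l,l'\}$ for which $[w_l\ w_{l'}]$ has smallest singular value at least $\tau$. If the family has $N\geqslant1$ members, Lemma 3.1 with $d=2$ gives
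$$\frac\rho{2n}\leqslant C\Big(\frac{2T}{\tau}\Big)^4N^{-2}.$$
Thus $N=O(n^{3/4})$.

Among the indices not covered by the family, choose $l'$ maximizing $\|w_{l'}\|_2$. This norm is positive by regularity. For every uncovered $l$, maximality of the family gives
$$|a_{il}a_{jl'}-a_{jl}a_{il'}|\leqslant\sqrt2\,\tau\|w_{l'}\|_2\leqslant2\tau\max\{|a_{il'}|,|a_{jl'}|\}.$$
Divide by the maximum. After possibly exchanging $i$ and $j$, we find $\lambda$ with
$$|\lambda|\leqslant1,\qquad|a_{il}-\lambda a_{jl}|\leqslant2\tau\quad\text{for all but }O(n^{3/4})\text{ indices }l.\tag{3.1}$$
Orient the pair as $i\to j$. This defines a tournament on the good rows.

Let $i$ have maximum outdegree. As is classical, every other vertex $j$ can be reached from $i$ in at most two steps. Otherwise $j$ would point to $i$ and to all its out-neighbors, and would have larger outdegree.

Set $S=L_i$, and let $J$ consist of the good rows $j$ with $|h_j|\leqslant1$. Lemma 3.2(i) gives (i) and the bound on $|J|$, while (ii) holds because row $i$ is good. Applying (3.1) at most twice gives (iii). Finally, (i) and (iii) force $\lambda_j\neq0$ for large $n$. ∎

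## 4. The Sharp Constant for Problem (RSQP)

Theorem 3.4 will allow us to pass to a bounded set of coordinates on which the coefficients are nearly equal. We first treat such systems and then average over the remaining coordinates.

### 4.1. Systems with Nearly Equal Coefficients

**Lemma 4.1.** *Fix $R\geqslant1$. There are nonnegative numbers $\delta_k\to0$ with the following property. Suppose a system of size $k$ satisfies $|a_{jl}+\gamma|\leqslant k^{-2}$ for all $j\ne l$, where $\gamma\in\{1,-1\}$. Then, for arbitrary constant terms $b_j$ and every $w\in\mathbb C$,*
$$\mathbb P\big(x\in\mathcal A,\ |\Sigma(x)+w|\leqslant R\big)\leqslant|V|g_k(w)+\delta_k/k.$$

*Proof.* We may assume that $k$ is large. All error terms below are uniform in the system and in $w$.

*Step 1: locating the sum.* We have
$$\big|L_j(x)-(b_j-\gamma\Sigma(x)+\gamma x_j)\big|\leqslant1/k.$$
Define
$$V_k=\{z:\langle u-u',z+\gamma u\rangle>-2/k\text{ for all distinct }u,u'\in\mathcal X\}.$$
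If $b_j-\gamma z\notin V_k$, then some symbol never occurs in position $j$ of a stable point with sum $z$.

Let $Z$ be the set of values $z$ of $\Sigma$ such that $|z+w|\leqslant R$ and $b_j-\gamma z\in V_k$ for all but at most $\sqrt k$ indices $j$. For any other $z$ with $|z+w|\leqslant R$,
$$\mathbb P(x\in\mathcal A,\ \Sigma(x)=z)\leqslant(1-1/M)^{\sqrt k}.$$
The sum takes at most $(k+1)^M$ values, so these $z$ contribute $o(1/k)$ in total. It remains to prove
$$\mathbb P(x\in\mathcal A,\ \Sigma(x)\in Z)\leqslant|V|g_k(w)+o(1/k).\tag{4.1}$$

Adding the defining inequalities of $V_k$ for $(u,u')$ and $(u',u)$ gives $\gamma|u-u'|^2>-4/k$. Hence $V_k$ and $Z$ are empty when $\gamma=-1$. From now on $\gamma=1$, so that $V_k\subset(1+C/k)V$ by (2.2).

*Step 2: the nonlattice case.* By the definition of $Z$,
$$\mathbb P(\Sigma_k\in Z)\leqslant\frac1{k-\sqrt k}\sum_{j=1}^k\mathbb P\big(\Sigma_k\in b_j-V_k,\ |\Sigma_k+w|\leqslant R\big).$$
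A term vanishes unless $|b_j+w|\leqslant R+C$. For the remaining terms, apply (2.6) with $\Omega=(1+\delta)V$ for arbitrarily small fixed $\delta>0$, and then use (2.3). Each term is at most $|V|g_k(w)+o(1/k)$, which proves (4.1).

*Step 3: a coupling for the lattice case.* Now $Z$ may contain several points, each having probability $|V|g_k(w)+o(1/k)$. We show that they contribute at most that much in total. Assume $Z$ is nonempty.

Any distinct $z,z'\in Z$ lie in a common set $b_j-V_k$. Since $\Lambda$ is discrete and $k$ is large, $z-z'\in\Lambda\cap2\overline V$. By (2.4), $z-z'\in\mathcal D$. In particular, there are only finitely many possibilities for $Z$ up to translation.

There are words $p^z\in\mathcal X^\ell$, $z\in Z$, of a common length $2\leqslant\ell\leqslant C$, such that

- (a) $\Sigma(p^z)-z$ does not depend on $z$;
- (b) for any $z\ne z'$, some position $\iota$ satisfies $p^z_\iota-p^{z'}_\iota=z-z'$.

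To construct them, first allocate one position to each pair to obtain (b). The numbers $\Sigma(p^z)-z$ then lie in one coset of $\Lambda$. Appending a position in which one word has symbol $u$ and all others have $u'$ shifts that word's sum by $u-u'$ relative to the others. Since $\mathcal D$ generates $\Lambda$, finitely many such steps give (a).

Choose a uniform tuple $(j_1,\ldots,j_\ell)$ of distinct indices, independently of $x$. Let $x^z$ be obtained from $x$ by writing $p^z$ in these positions. By (a), the event $E=\{\Sigma(x^z)=z\}$ is the same for all $z\in Z$. By (2.5) and (2.3),
$$\mathbb P(E)\leqslant|V|g_k(w)+o(1/k).$$

Put $E_z=E\cap\{x^z\in\mathcal A\}$. Suppose every symbol occurs between $k/M-k^{2/3}$ and $k/M+k^{2/3}$ times in $y\in\mathcal X^k$. Then $\mathbb P(x^z=y)=(1+o(1))M^{-k}$. By Hoeffding's inequality, the other words $y$ have uniform probability $o(1/k)$. Therefore
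$$\mathbb P(x\in\mathcal A,\ \Sigma(x)=z)\leqslant\mathbb P(E_z)+o(1/k).$$
Bonferroni's inequality gives
$$\sum_{z\in Z}\mathbb P(E_z)\leqslant\mathbb P(E)+\sum_{z\ne z'}\mathbb P(E_z\cap E_{z'}).$$
Thus (4.1) follows once each intersection is shown to have probability $o(1/k)$.

*Step 4: bounding the intersections.* Fix $z\ne z'$ and a position $\iota$ as in (b), and write $u=p^z_\iota$ and $u'=p^{z'}_\iota$. Delete this position from the two words to obtain $q$ and $q'$. By (a) and (b), $\Sigma(q)=\Sigma(q')$.

Condition on $j_\iota=j$, and let $\psi=\langle u-u',L_j\rangle$. This real affine function does not depend on coordinate $j$. On $E_z\cap E_{z'}$, stability gives
$$\psi(x^z)>0>\psi(x^{z'}).$$
This is impossible if $q=q'$, so assume $q\ne q'$.

Generate the other $\ell-1$ indices as follows. Choose $N=\lfloor(k-1)/(\ell-1)\rfloor$ disjoint ordered $(\ell-1)$-tuples in $[k]\setminus\{j\}$ uniformly at random, and then select one of them uniformly. Condition on the $N$ tuples.

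For uniform $y\in\mathcal X^{[k]\setminus\{j\}}$, let $X(y)$ count the tuples on which $y$ equals $q$ and on which replacing $q$ by $q'$ turns $\psi$ from positive to negative. The conditional probability of $E_z\cap E_{z'}$ is at most
$$\frac{M^{\ell-1}}N\,\mathbb E\big[X(y)\,\mathbf 1\{\Sigma(y)=z-u\}\big].\tag{4.2}$$

Condition further on the set of tuples on which $y$ belongs to $\{q,q'\}$, and on all coordinates outside those tuples. Since $\Sigma(q)=\Sigma(q')$, this fixes $\Sigma(y)$. What remains is at most $N$ independent fair bits, and $\mathbf 1\{\psi>0\}$ is a linear threshold function of them.

For such a function, the expected number of bits whose flip changes its value is at most $\sqrt N$ [8, Chapter 2]. Hence (4.2) is at most
$$M^{\ell-1}N^{-1/2}\,\mathbb P(\Sigma_{k-1}=z-u)=O(k^{-3/2}).$$
This proves (4.1). ∎

### 4.2. Proof of Theorem 2.4

We need one more estimate, also proved in Appendix A.

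**Lemma 4.2.** *There are nonnegative numbers $\delta'_N\to0$, depending only on $M$, with the following property. If $W=w_0+\sum_lw_lx_l$ and at least $N$ of the coefficients $w_l\in\mathbb C$, $l\geqslant1$, have modulus at least $\tau>0$, then*
$$\mathbb E\,g_k(W)\leqslant\frac{1+\delta'_N}{\pi\tau^2N}+\frac C{kN}\qquad\text{for all }k\geqslant1.$$

*Proof of Theorem 2.4.* Proposition 2.5 gives the lower bound. For the upper bound, consider a sequence of regular systems with $n\to\infty$ and $n\mathbb P(\mathcal A)\to\rho_0>0$. By Theorem 3.3, $\rho_0$ is finite. We must show $\rho_0\leqslant\kappa_M$.

Fix $\varepsilon\in(0,1/4)$ and apply Theorem 3.4 with $\rho=\rho_0/2$. The pairs $(h_j,\lambda_j/|\lambda_j|)$, $j\in J$, lie in a compact set. Pass to a subsequence along which their empirical distributions converge weakly. Choose $(h,\omega)$ in the support of the limit with $|h|$ minimal. Note that $|h|\leqslant1$.

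For every fixed $k\geqslant2$, there are $k$-subsets $B\subset J$ such that, as $n\to\infty$,
$$h_l\to h\quad\text{and}\quad|\lambda_j|a_{jl}\to h/\omega\qquad\text{uniformly over distinct }j,l\in B.\tag{4.3}$$
Indeed, each fixed neighborhood of $(h,\omega)$ contains the pairs of a positive proportion of the indices. A random $k$-subset of those indices contains a pair violating Theorem 3.4(iii) with probability $O(n^{-1/4})$. Shrinking the neighborhood slowly gives (4.3).

Put $W=S-\sum_{l\in B}h_lx_l$. This form is independent of $x_B$ and has at least $sn/2$ coefficients of modulus at least one. By Theorem 3.4(ii),
$$(1-\varepsilon)\mathbb P(\mathcal A)\leqslant\mathbb P(x\in\mathcal A,\ |S|\leqslant T).\tag{4.4}$$

*Case 1: $h=0$.* For large $n$, the bound $|S|\leqslant T$ implies $|W|\leqslant T+1$. Condition on the coordinates outside $B$, and apply Theorem 3.3 to the system on $B$. By (4.4) and Lemma 3.1,
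$$(1-\varepsilon)\mathbb P(\mathcal A)\leqslant\frac Ck\,\mathbb P(|W|\leqslant T+1)\leqslant\frac{CT^2}{ksn}.$$
Since $k$ is arbitrary, this contradicts $\rho_0>0$.

*Case 2: $h\ne0$.* Multiply each row $j\in B$ by $|\lambda_j|/|h|$. By (4.3), the off-diagonal coefficients within $B$ converge to a common number $-\gamma$ of modulus one. Regularity gives $\gamma^2=1$. Thus Lemma 4.1 applies on $B$ for large $n$, whatever the coordinates outside $B$ are.

Set $W'=W/h$ and $R=T/|h|+1$. The number $R$ does not depend on $k$. For large $n$, the bound $|S|\leqslant T$ implies
$$|\Sigma(x_B)+W'|\leqslant R.\tag{4.5}$$
Fix $D\geqslant2R$, and split the right-hand side of (4.4) according to the size of $W'$.

On the event $|W'|\leqslant D\sqrt k$, apply Lemma 4.1 conditionally on the coordinates outside $B$. This event has probability at most $CD^2k/(sn)$ by Lemma 3.1.

If $|W'|>D\sqrt k$, then (4.5) requires $|\Sigma(x_B)|>D\sqrt k/2$. This has probability at most $4/D^2$ by Chebyshev's inequality. Given $x_B$, the event (4.5) has probability at most $CR^2/(sn)$ by Lemma 3.1.

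Combining these estimates, we obtain
$$(1-\varepsilon)\,n\mathbb P(\mathcal A)\leqslant|V|\,n\mathbb E g_k(W')+\frac{CD^2\delta_k}{s}+\frac{CR^2}{sD^2}.\tag{4.6}$$

Fix $\tau\in(0,1)$. By the minimality of $|h|$, all but $o(n)$ indices $l\in J$ satisfy $|h_l/h|\geqslant\tau$. Applying Lemma 4.2 and then letting $\tau\uparrow1$ gives
$$\limsup_{n\to\infty}n\mathbb Eg_k(W')\leqslant\frac1{1-2\varepsilon}\Big(\frac1\pi+\frac Ck\Big).$$
In (4.6), let $n\to\infty$, then $k\to\infty$, and then $D\to\infty$. We find
$$(1-\varepsilon)(1-2\varepsilon)\rho_0\leqslant|V|/\pi.$$
Since $\varepsilon$ is arbitrary, $\rho_0\leqslant\kappa_M$. ∎

**Remark 4.3.** Spink [11] observed that his theorem implies Kleitman's Littlewood–Offord inequality. The same observation applies here. If all columns of $H$ have norm at least one, every $x$ with $\|Hx-r\|_2<\sin(\pi/M)$ is stable, by the triangle inequality. Hence
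$$\mathbb P\big(\|Hx-r\|_2<\sin(\pi/M)\big)\leqslant\frac{\kappa_M+o(1)}n,$$
uniformly in $H$, $r$, and the dimension $m$. For $M\in\{3,4,6\}$, the choice $H=\boldsymbol e^\top$ shows that this constant is sharp.

## 5. Conclusions

For every fixed $M\geqslant3$, we showed that the largest number of strict local minimizers of (RSQP) is asymptotic to $\kappa_MM^n/n$. The worst-case proportion of such vertices therefore has order $1/n$, compared with $1/\sqrt n$ for binary inputs. The SDR tightness condition (1.2) alone does not lower this asymptotic maximum, whereas adding (1.3) lowers the count to one.

Our result is asymptotic in $n$ and does not give exact finite values. For $M=4$, the system (2.7) with a central value of $z_0$ has at least $\binom n{\lfloor n/2\rfloor}^2$ stable points. Theorem 2.4 shows that this is optimal up to a factor $1+o(1)$. We do not know whether it is exactly optimal.

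## Appendix A. Proofs of Lemmas 3.1 and 4.2

The differences $d_1=1-\zeta$ and $d_2=\zeta(1-\zeta)$ are linearly independent over $\mathbb R$, and
$$|\phi(\xi)|^2=\mathbb E\cos\langle\xi,x_1-x_2\rangle\leqslant\exp\Big(-M^{-2}\sum_{p=1}^2\big(1-\cos\langle\xi,d_p\rangle\big)\Big).\tag{A.1}$$
Integrating in the coordinates $\langle\xi,d_1\rangle$ and $\langle\xi,d_2\rangle$ gives
$$\sup_{z\in\mathbb C}\int_{|\xi-z|\leqslant1}|\phi(\xi)|^N\,d\xi\leqslant C/N.\tag{A.2}$$

*Proof of Lemma 3.1.* By scaling, assume $\tau=1$. A ball of radius $T$ in $\mathbb C^d$ is covered by $CT^{2d}$ unit balls. By Esseen's inequality [13, section 7.3], the probability that $Y$ lies in any given unit ball is at most
$$C\int_{\|\xi\|_2\leqslant1}\big|\mathbb E\exp(\mathrm i\,\mathrm{Re}(\xi^\dagger Y))\big|\,d\xi=C\int_{\|\xi\|_2\leqslant1}\prod_{l\geqslant1}|\phi(w_l^\dagger\xi)|\,d\xi.$$
Discard the indices outside the $N$ sets and apply Hölder's inequality. For one of the $N$ matrices, say $U$, the last integral is at most
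$$\int_{\|\xi\|_2\leqslant1}\prod_{p=1}^d|\phi((U^\dagger\xi)_p)|^Nd\xi=|\det U|^{-2}\int_{\mathcal E}\prod_{p=1}^d|\phi(\xi_p)|^Nd\xi,$$
where $\mathcal E$ is the image of the unit ball under $U^\dagger$. This ellipsoid contains the unit ball, so a volume comparison covers it by $C|\det U|^2$ unit balls. By (A.2), each contributes at most $CN^{-d}$ to the integral over $\mathcal E$. ∎

*Proof of Lemma 4.2.* Fourier inversion gives
$$\mathbb Eg_k(W)\leqslant\frac1{4\pi^2}\int_{\mathbb C}\exp(-k|\xi|^2/4)\prod_{l\geqslant1}|\phi(\bar w_l\xi)|\,d\xi.$$
Apply Hölder's inequality to $N$ factors with $|w_l|\geqslant\tau$, and change variables. For some $w$ with $|w|\geqslant\tau$,
$$\mathbb Eg_k(W)\leqslant\frac1{4\pi^2|w|^2}\int_{\mathbb C}\exp(-\beta|\xi|^2)|\phi(\xi)|^Nd\xi,\qquad\beta=\frac k{4|w|^2}.$$

By (A.1), $|\phi(\xi)|<1$ for $0<|\xi|\leqslant1$. Also $|\phi(\xi)|=1-|\xi|^2/4+O(|\xi|^3)$. Laplace's method therefore bounds the integral over the unit disc by $4\pi(1+\delta'_N)/N$.

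The annulus $p<|\xi|\leqslant p+1$ is covered by $Cp$ unit discs. By (A.2), the rest of the integral is at most
$$\frac CN\sum_{p\geqslant1}p\exp(-\beta p^2)\leqslant\frac C{N\beta}.$$
Substituting these two bounds proves the lemma. ∎
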